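# A short proof of the description of the independent dominating set polytope of a cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahjoub and Mailfert showed that the independent dominating set polytope of a cycle is described by the edge, neighborhood and cycle inequalities and a family of inequalities due to Contenza. We give a short, self-contained proof of their theorem for every cycle on $n\ge 3$ nodes. A fractional point is read as a circulation and split in two by a greedy rule. The two parts either place the point in the polytope or violate a common inequality of the system. No analysis of facets and no duality theorem is needed.

## 1. Introduction

A set $S$ of nodes of a graph $G=(V,E)$ is an *independent dominating set* if no two nodes of $S$ are adjacent and each node outside $S$ has a neighbor in $S$. Finding such a set of minimum weight is NP-hard [8]. The problem amounts to minimizing a linear function over the *independent dominating set polytope* $P_{ID}(G)$, the convex hull of the incidence vectors of these sets. This paper gives a new proof of the linear description of $P_{ID}(G)$ obtained by Mahjoub and Mailfert [11] when $G$ is a cycle.

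For $x\in\mathbb R^V$ and $S\subseteq V$, write $x(S)=\sum_{u\in S}x_u$. Let $N(u)$ consist of $u$ and its neighbors. Every point of $P_{ID}(G)$ satisfies the *edge*, *neighborhood* and *trivial inequalities*

$$x_u+x_v\le 1\qquad\text{for all }(u,v)\in E,\tag{1}$$

$$x(N(u))\ge 1\qquad\text{for all }u\in V,\tag{2}$$

$$x_u\ge 0\qquad\text{for all }u\in V.\tag{3}$$

Farber [7] proved that for strongly chordal graphs it is enough to strengthen (1) to the clique inequalities. The cycle $C_n$ on $n$ nodes needs more in general. Summing (1) or (2) around the cycle and rounding gives the *cycle inequalities*

$$x(V)\le\lfloor n/2\rfloor,\tag{4}$$

$$x(V)\ge\lceil n/3\rceil.\tag{5}$$

Contenza [4] found a further family, recalled as (6) below, and the main theorem of [11] says that it completes the description. The proof there takes $n\ge 8$, so that the polytope is full dimensional, and determines the coefficients of an arbitrary facet. It uses fourteen lemmas, and the proofs of six of them are left to a separate report. We know of no other published proof.

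The dominating set polytope of a cycle is described in [3]. The work closest to our argument concerns matrices with circular ones. Building on Bartholdi, Orlin and Ratliff [1], Eisenbrand, Oriolo, Stauffer and Ventura [6] treat packing systems with such matrices, and Bianchi, Nasini, Tolomei and Torres [2] treat covering systems; see also Gijswijt [9]. We take our overall plan from [6,2]. The slices of the relaxation on which $x(V)$ is an integer are integral, so one tries to place a given point between two consecutive slices. The obstruction is a circuit in an auxiliary digraph, which is studied through its winding number. In those papers the circuit comes from a negative cycle criterion and may use both forward and reverse arcs. Further arguments are then needed to bring its inequality to an explicit form.

Our contribution is a greedy splitting (Lemma 2.5) that replaces these last steps. It leads to a circuit with forward arcs only. A count shows that this circuit winds exactly twice, and an inequality (4) or (6) can be read from it directly. None of the results cited above is used without proof.

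Section 2 states the theorem and proves three short lemmas. Section 3 deduces the theorem from them. Section 4 records the algorithm contained in the proof.

From now on $n\ge3$, the nodes of $C_n$ are $V=\{1,\dots,n\}$ in cyclic order, and nodes are read modulo $n$. For $S\subseteq V$ put $S+1=\{i+1: i\in S\}$. A *triple* is a set $\{i,i+1,i+2\}$. A *circuit* is a directed cycle without repeated nodes, possibly a loop. Let $Q$ be the set of solutions of (1) and (2) for $C_n$. Subtracting $x_{i+1}+x_{i+2}\le1$ from $x_i+x_{i+1}+x_{i+2}\ge1$ gives (3). Hence $Q\subseteq[0,1]^V$, and the integer points of $Q$ are exactly the incidence vectors of independent dominating sets.

## 2. The polytope $P_{ID}(C_n)$

### 2.1. Description

Let $I_1,\dots,I_s$, with $s\ge1$, be disjoint sets of consecutive nodes, listed in cyclic order, with $|I_l|=3k_l+2$ for integers $k_l\ge0$. Assume that each $I_l$ is followed by a gap of at least two nodes before the next set begins. Let $J_l$ be this gap without its first and last nodes, and let $r_l=|J_l|$. Contenza's inequality is

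$$\sum_{l=1}^s x(I_l)-\sum_{l=1}^s x(J_l)\ \ge\ \sum_{l=1}^s(k_l+1)-\left\lfloor\frac12\sum_{l=1}^s(r_l+1)\right\rfloor.\tag{6}$$

We shall use a common form of (4) and (6), which is implicit in [11, Section 4]. Partition $V$ into a family $\mathcal T$ of $t\ge0$ triples and a set $R$ of $r\ge1$ remaining nodes, and consider

$$L(x):=x(V)-\sum_{i\in R}(x_i+x_{i+1})\ \ge\ t-\lfloor r/2\rfloor.\tag{7}$$

For $t=0$ this is (4). For $t\ge1$ these are exactly the inequalities (6). Indeed, given $I_1,\dots,I_s$, add to each $I_l$ the node preceding it and cut the result into $k_l+1$ triples. Then $R$ consists of the gaps without their last nodes, so $t=\sum(k_l+1)$ and $r=\sum(r_l+1)$. The coefficient of $x_j$ in $L$ is $1-|R\cap\{j-1,j\}|$, which is $1$ on the sets $I_l$, $-1$ on the sets $J_l$, and $0$ elsewhere. Every partition with $t,r\ge1$ arises in this way: the sets $I_l$ are recovered by deleting the first node of each maximal run of consecutive nodes of $V\setminus R$.

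For instance, in $C_8$ the single triple $\{8,1,2\}$ gives $x_1+x_2-x_4-x_5-x_6-x_7\ge-1$.

The partition and its shift by one node together cover every node twice, that is,
$$2x(V)=\sum_{T\in\mathcal T}\bigl(x(T)+x(T+1)\bigr)+\sum_{i\in R}(x_i+x_{i+1}).$$
So $L$ has the second expression

$$L(x)=\sum_{T\in\mathcal T}\bigl(x(T)+x(T+1)\bigr)-x(V).\tag{8}$$

**Theorem 2.1** (Contenza [4]). *The inequalities (7), and in particular (6), hold on $P_{ID}(C_n)$.*

**Proof.** This is the rounding argument given in [11]. For $x\in Q$, adding the two expressions for $L$ and using (1) and (2) gives $2L(x)\ge2t-r$. If $x$ is integral, then so is $L(x)$, and (7) follows. □

**Theorem 2.2** (Mahjoub and Mailfert [11]). *For every $n\ge3$, the polytope $P_{ID}(C_n)$ is the set of solutions of (1), (2) and (4)–(6).*

### 2.2. Structural properties

The first lemma is the integrality of slices familiar from [1,6,2]. We prove it by the rounding used in systematic sampling [10].

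**Lemma 2.3.** *If $x\in Q$ and $x(V)$ is an integer, then $x\in P_{ID}(C_n)$.*

**Proof.** Define $X_i$ for all $i\in\mathbb Z$ by $X_0=0$ and $X_i-X_{i-1}=x_i$. For $\theta\in[0,1)$ put
$$x^\theta_i=\lfloor X_i+\theta\rfloor-\lfloor X_{i-1}+\theta\rfloor .$$
Since $X_{i+n}-X_i=x(V)$ is an integer, $x_i^\theta$ depends only on $i$ modulo $n$. Inequalities (1) and (2) say that $X_{i+2}\le X_i+1\le X_{i+3}$ for all $i$. These relations are preserved by the map $u\mapsto\lfloor u+\theta\rfloor$, so $x^\theta$ is one of the finitely many integer points of $Q$. As $\int_0^1\lfloor u+\theta\rfloor\,d\theta=u$ for every real $u$, the point $x=\int_0^1x^\theta\,d\theta$ is a convex combination of them. □

Let $D$ be the digraph on $V$ that has, for each $i$, a *short arc* $(i,i+2)$ and a *long arc* $(i,i+3)$. It is one of the digraphs that Cornuéjols and Novick [5] associate with circulant matrices. The *span* of the short arc is $\{i,i+1\}$, and that of the long arc is $\{i,i+1,i+2\}$.

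A *circulation* assigns nonnegative flows to the arcs so that inflow equals outflow at each node. We call this common value the *load* of the node. The total flow on the arcs whose span contains $j$ does not depend on $j$: in passing from $j-1$ to $j$, we lose the arcs entering $j$ and gain those leaving $j$. This total is the *winding number* of the circulation. Both the load and the winding number are linear in the circulation.

**Lemma 2.4.** (i) *In a circulation with load $w$ and winding number $p$, the flows $a_i$ and $b_i$ on the short and long arcs leaving $i$ are*

$$a_i=w_i+w_{i+1}+w_{i+2}-p,\qquad b_i=p-w_{i+1}-w_{i+2}.\tag{9}$$

*In particular, $w/p\in Q$ if $p>0$.*

(ii) *Every $x\in Q$ is the load of a circulation with winding number $1$.*

**Proof.** (i) The arcs whose span contains $i+2$ are those leaving $i+1$ or $i+2$, and the long arc leaving $i$. Hence $p=w_{i+1}+w_{i+2}+b_i$. Also $a_i=w_i-b_i$.

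(ii) Define $a_i$ and $b_i$ by (9) with $w=x$ and $p=1$. They are nonnegative by (1) and (2). Moreover $a_i+b_i=x_i=a_{i-2}+b_{i-3}$ and $x_{i+1}+x_{i+2}+b_i=1$. □

**Lemma 2.5.** *Let $x\in Q$ and $0<\mu<1$. There are $y,z\in Q$ such that $x=\mu y+(1-\mu)z$ and, for every $i$,*

$$y_{i+1}+y_{i+2}=1\qquad\text{or}\qquad z_i+z_{i+1}+z_{i+2}=1.\tag{10}$$

**Proof.** Let $g$ be the circulation given by Lemma 2.4(ii), and let $f=0$. We move flow from $g$ to $f$ until $f$ has winding number $\mu$. The two winding numbers always add up to $1$, so $g\ne0$ throughout.

Start at a node with positive load in $g$ and walk along arcs on which $g$ is positive, *taking the short arc whenever possible*. By flow conservation the walk never gets stuck, so it closes a circuit. Move flow from $g$ to $f$, equally on all arcs of this circuit, until $f$ has winding number $\mu$ or $g$ vanishes on one more arc. Stop in the first case, and otherwise repeat. Since $D$ has $2n$ arcs, the process stops.

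A long arc receives flow in $f$ only when $g$ is zero on the short arc with the same tail, and $g$ never increases. So at the end, for every $i$, either $f$ is zero on the long arc leaving $i$ or $g$ is zero on the short arc leaving $i$. Write the loads of $f$ and $g$ as $\mu y$ and $(1-\mu)z$. They add up to $x$, and Lemma 2.4(i) gives $y,z\in Q$ and (10). □

## 3. Proof of Theorem 2.2

We have seen that all the inequalities are valid. For the converse, let $x\in Q$ satisfy (5). We show that $x$ lies in $P_{ID}(C_n)$ or violates an inequality (7).

By Lemma 2.3 we may assume that $x(V)=k+\mu$, with $k$ an integer and $0<\mu<1$. By (5), $n\le3k$. Take $y$ and $z$ from Lemma 2.5 for this $\mu$. Then
$$\mu\bigl(k+1-y(V)\bigr)=(1-\mu)\bigl(z(V)-k\bigr).$$
If $y(V)\ge k+1$, then $z(V)\le k$. In that case $x$ lies between two points of the segment $[z,y]\subseteq Q$ whose coordinate sums are $k$ and $k+1$, and $x\in P_{ID}(C_n)$ by Lemma 2.3. So assume that

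$$y(V)<k+1\qquad\text{and}\qquad z(V)>k.\tag{11}$$

Call a short arc *tight* if its span $S$ has $y(S)=1$, and a long arc *tight* if its span $S$ has $z(S)=1$. Condition (10) says that a tight arc enters $i+3$, for every $i$. Following tight arcs backwards, we find a circuit $K$ of tight arcs. Let $q\le n$ be its number of arcs, and let $p$ be the winding number of the unit flow on $K$. Thus the $q$ spans of $K$ cover every node exactly $p$ times.

**Claim 1.** *$p=2$ and $q=2k+1$.*

**Proof.** By tightness, (1) and (2), every span $S$ of $K$ satisfies $z(S)\le1\le y(S)$. Summing over the spans and using (11), we get
$$pk<p\,z(V)\le q\le p\,y(V)<p(k+1).$$
As $q$ is an integer, $p\ne1$. As $pk<q\le n\le3k$, we have $p<3$. Hence $p=2$ and $q=2k+1$. ♦

**Claim 2.** *There is a partition of $V$ into a family $\mathcal T$ of triples and a set $R$ such that the long arcs of $K$ have the spans $T$ and $T+1$, for $T\in\mathcal T$, and the short arcs of $K$ have the spans $\{i,i+1\}$, for $i\in R$.*

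**Proof.** Apply (9) to the unit flow on $K$. Since $p=2$, the flow $b_i\in\{0,1\}$ equals the number of nodes among $i+1$ and $i+2$ that $K$ misses. So the tails of the long arcs of $K$ are exactly the nodes $h-2$ and $h-1$, where $h$ runs over the missed nodes.

Let $\mathcal T$ consist of the corresponding triples $\{h-2,h-1,h\}$. They are pairwise disjoint, since otherwise the last node of one, which $K$ misses, would be among the first two nodes of another, which $K$ visits. The remaining nodes are exactly the tails of the short arcs of $K$, and they form $R$. ♦

Put $t=|\mathcal T|$ and $r=|R|$. The two claims give $2t+r=q=2k+1$. Thus $r$ is odd, so $r\ge1$, and
$$k+1-r=2t-k=t-\lfloor r/2\rfloor .$$
Consider inequality (7) for this partition. Evaluate $L(y)$ by its definition and $L(z)$ by (8). Since all arcs of $K$ are tight, (11) yields
$$L(y)=y(V)-r<k+1-r,\qquad L(z)=2t-z(V)<2t-k .$$
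Both $y$ and $z$ violate (7), and therefore so does $x=\mu y+(1-\mu)z$. □

## 4. Separation and algorithmic consequences

In [11], the inequalities (6) are separated in polynomial time by a separate shortest path construction. The proof above is itself a separation algorithm, and it also certifies membership. We count arithmetic operations, comparisons and roundings.

**Corollary 4.1.** *Given $n\ge3$ and $x\in\mathbb R^V$, one can in $O(n^2)$ operations either find an inequality among (1), (2) and (4)–(6) that $x$ violates, or write $x$ as a convex combination of at most $2n$ incidence vectors of independent dominating sets of $C_n$.*

**Proof.** Check (1), (2) and (5) directly, and then follow Section 3. The procedure of Lemma 2.5 has $O(n)$ rounds of $O(n)$ operations each. If (11) holds, then $K$ and the violated inequality are found in $O(n)$ further operations. In the other cases, Lemma 2.3 is applied to at most two points. For each of them, $x^\theta$ changes only when one of $X_1+\theta,\dots,X_{n-1}+\theta$ reaches an integer. So $[0,1)$ splits into at most $n$ intervals on which $x^\theta$ is constant. These intervals and their vectors can be listed in $O(n^2)$ operations. □
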